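# A Sharp Order Barrier for Deterministic Approximation of Periodic Regime-Switching Stochastic Game-Theoretic Riccati Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang's algorithm replaces a periodic regime-switching stochastic game Riccati equation of dimension $n$ by successive stages of deterministic Riccati equations. Scale the switching rates and noise variances by $\varepsilon$. If the uncoupled equations have stabilizing solutions, then $h$ stages give error $O(\varepsilon^h)$. We prove that no $h$-stage scheme whose subproblems and output are formed pointwise in time by smooth maps has a larger exponent, unless the squared dimensions of its subproblems add up to at least $n^4/(64(h+1)^6)$. The maps are otherwise arbitrary. The hard games have two regimes and satisfy the hypotheses of Wang's convergence theorem. A quantitative version covers nonsmooth schemes run by multiple shooting in finite precision. For fixed $h\ge3$ the threshold $n^4$ is sharp, since subproblems of dimension $O(n^2)$ allow the exponent $2^{h-1}$.

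**Keywords:** Order Barrier; Stochastic Game-Theoretic Riccati Differential Equations; Deterministic Approximation; Communication Complexity

## 1 Introduction

Zero-sum linear-quadratic games with multiplicative noise and Markovian switching lead to coupled game-theoretic Riccati differential equations (GTRDEs). Conditions for the existence of a stabilizing solution are given in [4], and [5] provides background. A deterministic periodic Riccati equation can be solved through a linear Hamiltonian system of twice its dimension [9]. It is therefore attractive to reduce the stochastic equation to deterministic ones.

Dragan and Aberkane [2] obtained such a reduction for stochastic $H_\infty$ control by freezing the coupling terms at the previous iterate. Difference equations are treated in [3]. Wang [1] extended the method to periodic regime-switching games and proved monotone convergence. For algebraic equations of stochastic control, Huang, Kuo, Li and Lin [6] studied the same freezing strategy. Faster methods use much larger matrices. A step of Newton's method [8] is a linear problem with order $n^2$ unknowns, and the matrices in the doubling method of Guo and Liang [7] grow at every step. These works do not decide whether a better choice of small deterministic subproblems could save stages.

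This paper answers that question for weak coupling. We allow any number of parallel subproblems in each stage. Their coefficients may be arbitrary smooth functions of the current values of the data and of earlier solutions. For fixed $h$ and large $n$, we show that **$h$ stages give order at most $h$ whenever the total size of the subproblems is $o(n^4)$**. Wang's algorithm attains order $h$ with size $O(n^2)$, while size $O(n^4)$ permits order $2^{h-1}$. We know of no earlier bound of this kind for Riccati equations.

The proof cuts the period into intervals and views each stage as one round of communication between them. Several ideas come from elsewhere. Round lower bounds by pointer chasing are classical [10], and they were applied to layered sequence models in [13]. Communication by smooth real messages goes back to Abelson [11]. Chains of matrix–vector products over a finite field were studied, in a different communication model, in [12]. The version needed here is proved below by a volume argument.

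Section 2 defines the schemes and proves two lemmas. Section 3 constructs the hard games and proves the barrier and its sharpness. Section 4 evaluates the threshold and states the limits of the result.

## 2 Preliminary

### 2.1 Notation

- $\mathbb S_n$: real symmetric $n\times n$ matrices; $\mathbb S_n^N$: $N$-tuples of them.
- $\|\cdot\|$: spectral norm, maximized over time and regime for matrix functions.
- $|V|$: Lebesgue outer measure of a set $V$.
- $\theta>0$: the common period of the coefficients.
- ESMS: exponentially stable in mean square. For a periodic linear system, this holds exactly when the monodromy operator of its second-moment equation has spectral radius below one [5, Chapter 3].

### 2.2 A Class of Deterministic Approximation Schemes

Fix a generator $Q=(q_{ij})$ on $N$ regimes. Let $\Sigma(t)$ be the list of continuous $\theta$-periodic coefficients $A_k,B_k$ ($0\le k\le r$), $M,L,R$ of the game in [1], over all regimes. Multiply $Q$ by $\varepsilon$, and multiply $A_k,B_k$ for $k\ge1$ by $\sqrt\varepsilon$. In regime $i$ the GTRDE becomes

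$$
\dot X+\hat A^\top X+X\hat A+M+\varepsilon\Pi_1[X]
-(XB_0+L+\varepsilon\Pi_2[X])(R+\varepsilon\Pi_3[X])^{-1}(XB_0+L+\varepsilon\Pi_2[X])^\top=0, \tag{1}
$$

where $\hat A=A_0+\frac{\varepsilon}{2}q_{ii}I$ and

$$
\Pi_1[X]=\sum_{j\ne i}q_{ij}X(j)+\sum_{k=1}^rA_k^\top X(i)A_k,\qquad
\Pi_2[X]=\sum_{k=1}^rA_k^\top X(i)B_k,\qquad
\Pi_3[X]=\sum_{k=1}^rB_k^\top X(i)B_k .
$$

A solution is *stabilizing* if its closed-loop system is ESMS.

A *deterministic subproblem of dimension $D$* is an equation

$$
\dot Z+\mathcal A^\top Z+Z\mathcal A-Z\mathcal GZ+\mathcal M=0,\qquad Z(t)\in\mathbb S_D,\quad 0\le t\le\theta, \tag{2}
$$

with symmetric $\mathcal G(t),\mathcal M(t)$ of any sign. A solution of (2) is *stabilizing* if $Z(0)=Z(\theta)$ and the monodromy matrix of $\mathcal A-\mathcal GZ$ has spectral radius below one.

Wang's algorithm starts from $X^{(0)}=0$. It obtains $X^{(j)}$ from (1) with each $\Pi_k[X]$ replaced by $\Pi_k[X^{(j-1)}]$. This gives $N$ subproblems of dimension $n$, and we take their stabilizing solutions. In [1] the minimal positive semidefinite solutions are taken, and they are shown to be stabilizing under detectability. The two choices agree on the hard games below.

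**Definition 2.1.** A game is *regular* if $R$ is everywhere invertible and the $N$ uncoupled equations at $\varepsilon=0$ have stabilizing periodic solutions. It has *decay rate* $\gamma>0$ if their closed-loop transition matrices are $O(e^{-\gamma(t-s)})$ for $t\ge s$.

Every regular game has some decay rate. At $\varepsilon=0$, the linearization of (1) is a stable Lyapunov differential operator, which is invertible on periodic functions. The implicit function theorem therefore gives a periodic solution $\tilde X_\varepsilon$ that is smooth in $\varepsilon$ near zero. By continuity of the monodromy operator, it is stabilizing for small $\varepsilon\ge0$.

**Definition 2.2.** A *local expression* has the form

$$f\big(t,\varepsilon,\Sigma(t),\mathbf Z(t),\mathbf g\big).$$

Here $f$ is any map, $\mathbf Z$ lists the subproblem solutions found so far, and $\mathbf g$ lists the functionals found so far. A *scheme* is a finite sequence of steps of two kinds.

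- A *stage* finds, in parallel, the stabilizing solutions of finitely many subproblems (2) whose coefficients are local expressions.
- A *functional* computes one real number $\int_{[0,\theta]}f\,d\mu$, where $f$ is a local expression and $\mu$ is a fixed finite measure.

The output $X^{\rm out}_\varepsilon(t)\in\mathbb S_n^N$ is a local expression. If the scheme uses $J$ functionals, its *size* is

$$S=\sum_{\text{subproblems}}D^2+n^2J .$$

The scheme is *smooth* if all its maps are $C^\infty$ on open sets. A smooth scheme is *applicable* to a game if, at $\varepsilon=0$, all arguments lie in these sets and all subproblems have stabilizing solutions. It has *order $p$* on a regular game if it is applicable and $\|X^{\rm out}_\varepsilon-\tilde X_\varepsilon\|=O(\varepsilon^p)$ as $\varepsilon\downarrow0$.

**Remark 2.3.** The maps may depend on $n$, act on individual entries, and have any cost or conditioning. For example, they may solve the algebraic stochastic Riccati equation with coefficients frozen at time $t$. The class contains other splittings of (1), Lyapunov iterations, extrapolation and inner–outer iterations, with each sequential deterministic solve counted as a stage. Inner products and scalar point values are functionals and use no stage.

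Fix nodes $0=t_0<\dots<t_\ell=\theta$. For a subproblem (2), let $H_a$ be the transition matrix over $[t_{a-1},t_a]$ of the Hamiltonian system

$$
\dot z=\begin{pmatrix}\mathcal A&-\mathcal G\\-\mathcal M&-\mathcal A^\top\end{pmatrix}z. \tag{3}
$$

Multiple shooting computes the node values $Z(t_a)$ from these matrices [9].

**Definition 2.4.** A *$b$-bit run* of a scheme stores, with $b$ bits each, every entry of every $H_a$ and every interval's contribution to every functional. Node values and functionals are computed from the stored numbers. Inside an interval, solutions are computed from the stored numbers and the data on that interval. The output at a node uses the node values. All maps and rounding rules may be discontinuous, and may depend in any way on $\varepsilon$ and on numbers stored in earlier steps.

This definition accommodates Krylov and Anderson acceleration, whose weights need not be smooth at $\varepsilon=0$.

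### 2.3 Some Useful Preliminary Results

**Lemma 2.5.** Suppose that (2) has a stabilizing solution. Then so does every subproblem with uniformly close coefficients. The node values of these solutions are given by one smooth function of $(H_1,\dots,H_\ell)$, defined on an open set of matrix tuples.

*Proof.* The flow of (3) carries the graph of a solution of (2) at one time to its graph at any other time. In the basis $\left(\begin{smallmatrix}I&0\\Z(0)&I\end{smallmatrix}\right)$, the matrix $H_\ell\cdots H_1$ is block triangular. Its diagonal blocks are $\Phi$ and $\Phi^{-\top}$, where $\Phi$ is the closed-loop monodromy matrix. Thus it has no eigenvalue of modulus one, and its stable subspace is the graph of $Z(0)$.

For nearby tuples, the stable subspace and its images at the nodes vary smoothly and remain graphs. The symmetric parts of the matrices representing them define the required function.

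If the tuple comes from a nearby subproblem, the product is symplectic. Its stable subspace is then Lagrangian, so it is the graph of a symmetric matrix. The solution of (2) with this initial value exists on $[0,\theta]$ by continuous dependence. It is periodic and stabilizing because the subspace is invariant and stable. ∎

Next consider $h+1$ parties. Party $0$ holds $v_0\in\mathcal K_0\subset\mathbb R^d$, and party $l$ holds $T_l\in\mathcal K_l\subset\mathbb R^{d\times d}$ for $1\le l\le h$. Put $v_l=T_lv_{l-1}$.

In step $s$ of a *protocol*, all parties simultaneously broadcast $b_s$ bits each. A message depends only on the sender's input and on earlier messages. Exactly $h$ steps are designated *heavy*, and the others are *light*. The output is a function of the messages. Write

$$\mathfrak b=\sum_s b_s,\qquad \mathfrak b'=\sum_{s\text{ light}}b_s .$$

**Lemma 2.6.** Let $\mathcal K_0,\dots,\mathcal K_h$ be bounded sets of positive measure. There is $c_0>0$, depending only on these sets, such that every protocol approximates $v_h$ with worst-case error at least

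$$c_0\,2^{-\mathfrak b'/d-h\mathfrak b/d^2}$$

in the maximum norm.

*Proof.* We maintain the following situation when $j$ heavy steps have taken place. The inputs of parties $0,\dots,j-1$ are fixed. Each party $l\ge j$ is restricted to a set $\mathcal K_l'\subset\mathcal K_l$. All inputs in the product of these sets produce the same messages so far. Let $V$ be the set of values of $v_j$ that remain possible. Initially $j=0$ and $V=\mathcal K_0$.

At every step $s$, split each $\mathcal K_l'$ with $l>j$ according to its next message, and keep a part of largest outer measure. These sets therefore always satisfy $|\mathcal K_l'|\ge2^{-\mathfrak b}|\mathcal K_l|$.

If the step is light, also split $\mathcal K_j'$ by its message, and keep a part whose set of values $v_j$ has largest outer measure. This divides $|V|$ by at most $2^{b_s}$.

Suppose the step is heavy. Choose $w_1,\dots,w_d\in V$ so that $W=(w_1,\dots,w_d)$ has $|\det W|$ at least half the supremum over all such choices. The supremum is finite and positive, since $V$ is bounded and $|V|>0$. By Cramer's rule, $V\subset W[-2,2]^d$. Hence

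$$|V|\le4^d|\det W| .$$

The linear map $T\mapsto TW$ multiplies measure by $|\det W|^d$. It sends $\mathcal K_{j+1}'$ into the product of the $d$ sets $\mathcal K_{j+1}'w_\alpha$. So for some $\alpha$,

$$
|\mathcal K_{j+1}'w_\alpha|\ \ge\ |\mathcal K_{j+1}'|^{1/d}\,|\det W|\ \ge\ 4^{-d}\,2^{-\mathfrak b/d}\,|\mathcal K_{j+1}|^{1/d}\,|V| .
$$

Fix an input in $\mathcal K_j'$ for which $v_j=w_\alpha$. This fixes the message of party $j$. It does not change the other messages of this step, because they are sent simultaneously. The situation now holds for $j+1$, with $V=\mathcal K_{j+1}'w_\alpha$.

At the end $j=h$, and

$$
|V|\ge 2^{-\mathfrak b'-h\mathfrak b/d}\,4^{-hd}\,|\mathcal K_0|\prod_{l=1}^h|\mathcal K_l|^{1/d}.
$$

All remaining inputs give the same output. If the worst-case error is $e$, then $V$ lies in a cube of side $2e$. Thus $e\ge\frac12|V|^{1/d}$. ∎

## 3 The Main Results

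### 3.1 Design of the Hard Games

Let $h\ge1$, $n\ge h+1$ and $\ell\ge h+1$. Put

$$
\nu=\Big\lfloor\frac n{h+1}\Big\rfloor,\qquad d=\frac{\nu(\nu+1)}2\ \ge\ \frac{n^2}{4(h+1)^2}. \tag{4}
$$

Split $\mathbb R^n$ into blocks $0,\dots,h$ of dimension $\nu$ and an unused remainder. Set $I_l=[t_{h-l},t_{h-l+1}]$ for $0\le l\le h$. Thus $I_h$ comes first in time and $I_0$ comes last.

Let $a_1,\dots,a_d\in\mathbb R^\nu$ be the vectors $e_i$ and $e_i+e_j$ with $i<j$. The matrices $a_\alpha a_\alpha^\top$ form a basis of $\mathbb S_\nu$. Their Gram matrix $\Gamma_{\alpha\beta}=(a_\alpha^\top a_\beta)^2$ is therefore invertible.

The games are indexed by

$$\xi=(\xi_0,\xi_1,\dots,\xi_h)\in\Xi=(1,2)^d\times\big((1,2)^{d\times d}\big)^h .$$

Choose a smooth $\psi\ge0$ supported in the interior of $I_0$, with $\int e^{-t}\psi\,dt=1$. For $1\le l\le h$, choose $d^2$ smooth functions $\varphi_{l\alpha\beta}$ with disjoint supports in the interior of $I_l$ and with $\int\varphi_{l\alpha\beta}^2\,dt=1$. Define

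$$
M_0(t)=\psi(t)\sum_\beta(\xi_0)_\beta\,a_\beta a_\beta^\top,\qquad
C_l(t)=\sum_{\alpha,\beta}\sqrt{(\xi_l)_{\beta\alpha}}\;\varphi_{l\alpha\beta}(t)\,a_\alpha a_\beta^\top .
$$

Let $M(t)$ have $M_0(t)$ in block $(0,0)$. Let $C(t)$ have $C_l(t)$ in block $(l-1,l)$ for $1\le l\le h$. All other blocks are zero, and both functions are extended periodically.

In every regime take this $M$, together with $L=0$, $R=\operatorname{diag}(-I_{m_1},I_{m_2})$ and $B_k=0$ for all $k$. We use two families.

- **Switching family.** Here $N=2$, $q_{12}=q_{21}=1$, and there is no Brownian noise. The drifts are $A_0(t,1)=-\frac12I$ and $A_0(t,2)=-\frac12I+\dot C(t)$.
- **Diffusion family.** Here $N=r=1$, $A_0=-\frac12I$ and $A_1(t)=C(t)$.

In both families, the data on $I_l$ depend only on $\xi_l$. The data at the nodes and on the remaining intervals do not depend on $\xi$.

Finally, put $\omega=(1-e^{-\theta})^{-1}$ and define a linear map $y:\mathbb S_n\to\mathbb R^d$ by

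$$y(X)_\alpha=\omega^{-h-1}\,a_\alpha^\top X_{hh}\,a_\alpha ,$$

where $X_{hh}$ is block $(h,h)$ of $X$.

### 3.2 The Order Barrier

We first identify the term of order $h$ in the solution.

**Proposition 3.1.** All games in both families are regular with decay rate $1/2$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, they satisfy the hypotheses of the convergence theorem of [1]. Uniformly in $\xi$,

$$
y\big(\tilde X_\varepsilon(0,1)\big)=\varepsilon^h\,(\Gamma\xi_h)\cdots(\Gamma\xi_1)(\Gamma\xi_0)+O(\varepsilon^{h+1}). \tag{5}
$$

For the diffusion family, $\varepsilon_0=\infty$ and the remainder is zero.

*Proof.* **Stability.** At any time at most one $C_l$ is active, so $C^2=\dot CC=0$. The matrix $U=I+C$ thus satisfies $U^{-1}=I-C$ and $\dot U=\dot CU$.

At $\varepsilon=0$ the transition matrices are $e^{-(t-s)/2}I$ and $e^{-(t-s)/2}U(t)U(s)^{-1}$. This proves regularity and the decay rate. By continuity and compactness of $\overline\Xi$, the uncontrolled system is ESMS for all $\xi$ and all small $\varepsilon$.

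In the diffusion family, the second moment solves $\dot\Lambda=-\Lambda+\varepsilon C\Lambda C^\top$. Any product of $h+1$ values of $C$ vanishes. The monodromy operator is therefore $e^{-\theta}$ times a unipotent operator, and the system is ESMS for every $\varepsilon>0$.

**Hypotheses.** The theorem of [1] has three requirements.

- The sign conditions $R_{22}\succ0$ and $M-L_2R_{22}^{-1}L_2^\top\succeq0$ hold by construction.
- Some feedback of the minimizer must stabilize the system and leave the maximizer an equation that has a stabilizing solution with negative control weight. The feedback $u_2=0$ does so. The remaining equation is a stable linear equation, with control weight $-I$.
- Stochastic detectability holds with zero output injection. This remains true when $A_0$ is replaced by $\hat A$, as in [1].

**A recursion.** Let $P_0,\dots,P_h$ be the periodic solutions of

$$
\dot P_0=P_0-M_0,\qquad \dot P_k=P_k-C_k^\top P_{k-1}C_k . \tag{6}
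$$

The periodic solution of $\dot P=P-F$ is $\int_t^\infty e^{t-s}F(s)\,ds$. If $F$ is supported in $I_k$ modulo $\theta$ and $0\le t\le\min I_k$, this equals $\omega e^t\int_{I_k}e^{-s}F(s)\,ds$. Since $I_k$ precedes $I_{k-1}$, induction gives

$$P_k(t)=\omega^{k+1}e^tV_k\qquad(0\le t\le\min I_k),$$

where

$$
V_0=\sum_\beta(\xi_0)_\beta\,a_\beta a_\beta^\top,\qquad
V_k=\int_{I_k}C_k^\top V_{k-1}C_k\,dt=\sum_{\alpha,\beta}(\xi_k)_{\beta\alpha}\,(a_\alpha^\top V_{k-1}a_\alpha)\,a_\beta a_\beta^\top .
$$

The vectors $v_k=(a_\alpha^\top V_ka_\alpha)_\alpha$ therefore satisfy $v_0=\Gamma\xi_0$ and $v_k=\Gamma\xi_kv_{k-1}$.

**Diffusion family.** Equation (1) reads $\dot X=X-\varepsilon C^\top XC-M$. Its periodic solution is $\operatorname{diag}(P_0,\varepsilon P_1,\dots,\varepsilon^hP_h,0)$. This gives (5) with no remainder.

**Switching family.** Put $Y_1=\tilde X_\varepsilon(\cdot,1)$ and $Y_2=U^\top\tilde X_\varepsilon(\cdot,2)U$. Since $U=I$ on the support of $M$, equation (1) becomes

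$$
\begin{aligned}
\dot Y_1&=(1+\varepsilon)Y_1-\varepsilon(I-C)^\top Y_2(I-C)-M,\\
\dot Y_2&=(1+\varepsilon)Y_2-\varepsilon(I+C)^\top Y_1(I+C)-M .
\end{aligned}
$$

For small $\varepsilon$, the periodic solution is a Neumann series $Y_i=\sum_k\varepsilon^kY_i^{[k]}$, which converges uniformly in $\xi$.

Multiplication by $C$ on the right raises the block column index by one. Multiplication by $C^\top$ on the left raises the block row index by one. By induction, $Y_i^{[k]}$ vanishes outside the blocks with both indices at most $k$.

For $k\ge1$, block $(k,k)$ of $Y_i^{[k]}$ is consequently forced only by the term $C^\top Y_{3-i}^{[k-1]}C$. These blocks satisfy (6) in both regimes. Block $(h,h)$ of $Y_1$ is thus $\varepsilon^hP_h+O(\varepsilon^{h+1})$, which proves (5). ∎

**Theorem 3.2.** Assume the following:

- $h\ge1$ and $n\ge h+1$, and one of the two families of Section 3.1 is fixed.
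- A scheme has $h$ stages and size $S$. Put $\lambda=4hS/d^2$.

Then the following statements hold.

1. Suppose that the scheme is smooth and $(h+1)\lambda<1$. This inequality holds in particular if
$$S<\frac{n^4}{64(h+1)^6}.$$
The set of $\xi\in\Xi$ to which the scheme is applicable is open. On an open dense subset of it,
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-h}\,\big\|X^{\rm out}_\varepsilon(0,1)-\tilde X_\varepsilon(0,1)\big\|>0 .$$

2. Without any smoothness assumption, every $b$-bit run with $0<\varepsilon<\varepsilon_0$ satisfies
$$\sup_{\xi\in\Xi}\big\|X^{\rm out}_\varepsilon(0,1)-\tilde X_\varepsilon(0,1)\big\|\ \ge\ c\,2^{-\lambda b}\varepsilon^h-c'\varepsilon^{h+1}.$$
The constants $c>0$ and $c'\ge0$ depend only on the family. For the diffusion family, $c'=0$ and every $\varepsilon>0$ is allowed.

*Proof.* The sufficient condition on $S$ follows from (4).

**The scheme as a protocol.** Give party $0$ the vector $v_0=\Gamma\xi_0$, and give party $l\ge1$ the matrix $T_l=\Gamma\xi_l$. Since $\Gamma$ is invertible, party $l$ knows the data on $I_l$, and the input sets have positive measure.

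In a stage, party $l$ broadcasts the Hamiltonian transition matrices over $I_l$ of that stage's subproblems. These messages can be sent simultaneously, because their coefficients involve only earlier steps. For a functional, the party broadcasts the contribution of $I_l$, with each node assigned to one adjacent interval. The remaining intervals carry no private data, so everyone can compute their contributions from earlier messages.

Call the stages heavy and the functionals light. With $S_1=\sum D^2$, each party sends $4S_1+J$ numbers, of which $J$ are sent in light steps. If every number takes $b$ bits, then $d\le n^2$ gives

$$
\frac{\mathfrak b'}d+\frac{h\mathfrak b}{d^2}
=\frac{b\,\big(4hS_1+(d+h)J\big)}{d^2}\le\lambda b. \tag{7}
$$

The output at $t=0$ depends only on $\varepsilon$, $\Sigma(0)$, node values and functionals. As $\Sigma(0)$ does not depend on $\xi$, the output is a function of $\varepsilon$ and the messages.

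**Proof of 2.** Fix $\varepsilon$. A $b$-bit run is a protocol of the above kind, and we take $\varepsilon^{-h}y(X^{\rm out}_\varepsilon(0,1))$ as its output. By Lemma 2.6 and (7), its worst-case distance from $v_h$ is at least $c_02^{-\lambda b}$. The claim follows from (5) and the boundedness of $y$.

**Proof of 1.** Let the scheme be applicable at $\xi^*$. Denote by $\mu_{s,l}(\xi,\varepsilon)$ the exact message of party $l$ in step $s$, and by $\mu_{<s}$ all earlier messages. We claim that, for $(\xi,\varepsilon)$ near $(\xi^*,0)$, the scheme is well defined and

$$
\mu_{s,l}=F_{s,l}(\xi_l,\varepsilon,\mu_{<s}),\qquad X^{\rm out}_\varepsilon(0,1)=F(\varepsilon,\mu). \tag{8}
$$

Here each map is smooth on a full neighborhood of its arguments at $(\xi^*,0)$.

We argue by induction on $s$. Suppose the earlier node values and functionals are smooth functions of $(\varepsilon,\mu_{<s})$. Party $l$ integrates the earlier subproblems across $I_l$ from their node values, in the order in which they were posed. It then forms its next message. Smooth dependence of differential equations on parameters gives $F_{s,l}$. The same applies to the intervals without private data. After a stage, Lemma 2.5 gives the new node values. After a functional, the new number is the sum of the contributions. This proves (8), and it shows that applicability is an open condition.

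Let $\delta(\xi)$ be the coefficient of $\varepsilon^h$ in the Taylor expansion of

$$y\big(X^{\rm out}_\varepsilon(0,1)-\tilde X_\varepsilon(0,1)\big).$$

It is continuous in $\xi$. Where $\delta(\xi)\ne0$, the first nonzero Taylor coefficient of the error has degree at most $h$, so the asserted lower limit is positive. It remains to show that $\delta$ cannot vanish on a neighborhood of $\xi^*$.

Suppose that it does. Replace each message by its Taylor coefficients in $\varepsilon$ of degrees $0,\dots,h$. By (8) and the chain rule, these coefficients are smooth functions of the sender's input and the coefficients of earlier messages. By (5) and $\delta=0$, a smooth function of all the coefficients equals $v_h$ exactly.

Choose closed balls around the arguments at $\xi^*$ on which these finitely many functions are Lipschitz. Restrict $\xi$ to a box around $\xi^*$ so small that all exact arguments lie in the concentric balls of half the radius.

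Now round each transmitted coefficient to a multiple of $2^{-b}$. For large $b$, induction over the steps shows that all arguments stay in the balls and differ from the exact ones by $O(2^{-b})$. The coefficients are bounded, so each takes $b+O(1)$ bits. We have obtained a protocol with error $O(2^{-b})$ in which each original number is replaced by $(h+1)(b+O(1))$ bits.

Lemma 2.6 on this box, together with (7), gives

$$2^{-(h+1)\lambda b}=O(2^{-b})\qquad(b\to\infty).$$

This contradicts $(h+1)\lambda<1$. ∎

**Remark 3.3.** In part 2, suppose that $b\le\kappa\log_2(1/\varepsilon)$ and $\kappa\lambda<1$. The worst-case error is then at least $\frac c2\varepsilon^{h+\kappa\lambda}$ for small $\varepsilon$. For fixed $h$ and $\kappa$, the possible gain $\kappa\lambda$ in the exponent tends to zero when $S=o(n^4)$.

The choice $B_k=0$ is not essential in part 1. The coefficient $\delta$ depends continuously on constant matrices $B_k$. Each game with $\delta\ne0$ therefore has neighbors in which both players act and the same conclusion holds.

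### 3.3 Sharpness of the Order and of the Threshold

The matching upper bounds use standard perturbation arguments. The second is Newton's method [8] written in the form (2).

**Theorem 3.4.** Let $h\ge1$.

1. The first $h$ stages of Wang's algorithm form a smooth scheme of size $hNn^2$. It has order $h$ on every regular game.
2. For each $\gamma>0$ there is a smooth $h$-stage scheme of size at most $4hN^2n^4$ that has order $2^{h-1}$ on every regular game with decay rate $\gamma$.

*Proof.* For part 1, replace the terms $\varepsilon\Pi_k[X]$ in (1) by a triple $E$ of periodic functions. By the implicit function theorem, the resulting deterministic equations have a stabilizing solution $\mathcal S(\varepsilon,E)$ that is Lipschitz near $(0,0)$. Local uniqueness gives

$$
\tilde X_\varepsilon=\mathcal S(\varepsilon,\varepsilon\Pi[\tilde X_\varepsilon]),\qquad X^{(j)}=\mathcal S(\varepsilon,\varepsilon\Pi[X^{(j-1)}]).
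$$

Each stage therefore multiplies the error by $O(\varepsilon)$. The coefficients of the subproblems are rational local expressions, so the scheme is smooth.

For part 2, write (1) as $\dot x+\mathcal R(t,\varepsilon,x)=0$ in an orthonormal basis of $\mathbb S_n^N$. This space has dimension $p=Nn(n+1)/2$. Let $x_1$ be the first iterate of Wang's algorithm. Given $x_j$, put

$$\mathcal L=\partial_x\mathcal R(t,\varepsilon,x_j),\qquad f=\mathcal R(t,\varepsilon,x_j)-\mathcal Lx_j ,$$

and solve the subproblem of dimension $p+1$ with

$$
\mathcal A=\begin{pmatrix}\mathcal L^\top+\gamma I&0\\0&-\gamma\end{pmatrix},\qquad \mathcal G=0,\qquad
\mathcal M=\begin{pmatrix}0&f\\f^\top&0\end{pmatrix}.
$$

Its off-diagonal block $x_{j+1}$ solves the Newton equation $\dot x_{j+1}+\mathcal Lx_{j+1}+f=0$.

At $\varepsilon=0$, suppose $x_j$ equals $\tilde X_0$, as it does for $j=1$. The flow of $\mathcal L^\top$ is then $Y\mapsto\Phi Y\Phi^\top$ in each regime, where $\Phi$ is the closed-loop transition matrix. This flow decays at rate $2\gamma$. Hence $\mathcal A$ is stable and $x_{j+1}$ also equals $\tilde X_0$. The scheme is thus applicable.

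The errors $e_j=x_j-\tilde X_\varepsilon$ satisfy

$$\dot e_{j+1}+\mathcal Le_{j+1}=O(\|e_j\|^2).$$

For small $\varepsilon$, the operator on the left has a uniformly bounded inverse on periodic functions. Since $e_1=O(\varepsilon)$, we obtain $e_h=O(\varepsilon^{2^{h-1}})$. The size is $Nn^2+(h-1)(p+1)^2\le4hN^2n^4$. ∎

**Corollary 3.5.** Fix $h\ge3$, and consider the regular games with two regimes, $q_{12}=q_{21}=1$ and decay rate $1/2$. As $n\to\infty$, the least size of a smooth $h$-stage scheme of order greater than $h$ on all these games is $\Theta(n^4)$. The least size needed for order $2^{h-1}$ is also $\Theta(n^4)$.

*Proof.* The class contains the switching family, and $2^{h-1}>h$. Combine Theorem 3.2(1) with Theorem 3.4(2). ∎

## 4 Numerical Values of the Threshold

Consider a smooth scheme with the same size $S=2hn^2$ as Wang's algorithm for two regimes. If $n=(h+1)\nu$, the condition $(h+1)\lambda<1$ becomes

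$$(\nu+1)^2>32h^2(h+1)^3 .$$

Table 1 evaluates this inequality. It involves no simulation.

**Table 1.** Dimensions at which the barrier applies.

| Stages $h$ | Least such $n$ | Best order at size $2hn^2$ | Order attained at size $O(n^4)$ |
|---|---|---|---|
| 1 | 32 | 1 | 1 |
| 2 | 174 | 2 | 2 |
| 3 | 540 | 3 | 4 |
| 4 | 1260 | 4 | 8 |

The results determine the exponent of $\varepsilon$ and, for $h\ge3$, the exponent of $n$ in the threshold. The dependence of the threshold on $h$ has not been optimized. The error constants depend on $n$ and $h$, so no dimension-free bound on the convergence factor is claimed.

The proof uses locality in time. It does not cover methods that read the coefficients at other times without counting those values as functionals. Time dependence of the coefficients is necessary: for a constant regular game, a single local expression can return the stabilizing solution of the algebraic equation, and no stage is needed.
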